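\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\hmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\phib}{\boldsymbol{\phi}}
\newcommand{\psib}{\boldsymbol{\psi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Assigning Stationary Distributions Approximately \\ by Modifying Few Links}
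\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic matrix $G$ can be given a target stationary distribution by adding a perturbation $\Delta$. One would like $\Delta$ to have few non-zero entries, and minimizing its component-wise $\ell_1$ norm has been proposed as a surrogate. We prove that a small norm can always be converted into a small support once a tolerance is allowed. Let $g$ be the smallest positive entry of $G$, and suppose that $\Delta$ creates no new link and that $G+\Delta$ is irreducible. For every $\eps\in(0,1]$, we construct a perturbation with $O(\|\Delta\|_1/(g\eps))$ non-zero entries, all in the support of $\Delta$, that reproduces every stationary probability of $G+\Delta$ within a factor $e^{\eps}$. This bound is optimal up to an absolute constant. It involves neither the number $n$ of nodes nor the mixing time, and it does not require reversibility. As a consequence, for perturbations of existing links, linear optimization approximates the minimum number of modified entries within a factor $O(1/(g\eps))$, with an additional error $\eps$ on the target. A version in which the entries are weighted by their sensitivities covers dense matrices and new links. Finally, if the links common to $G$ and $G+\Delta$ form a strongly connected graph, the modified rows can be drawn at random, at the price of a factor $O(\log^3 n)$.
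\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G\in\RR^{n\times n}$, $n\ge2$, be a stochastic matrix, that is, $G\ge0$ and $G\1=\1$. We view it as a Markov chain on $n$ nodes, and we call a pair $(i,j)$ with $i\ne j$ and $G_{i,j}>0$ a link. When the links form a strongly connected graph, $G$ is irreducible and has a unique stationary distribution $\mub(G)$, which is positive. Depending on the model, this vector ranks web pages or measures the congestion of roads.

The target stationary distribution problem (TSDP) of Berkhout, Heidergott and Van Dooren~\cite{BHV} starts from $G$ and a probability vector $\hmu>0$. It asks for a small matrix $\Delta$ such that $\hat G=G+\Delta$ is stochastic and $\hmu^\top\hat G=\hmu^\top$. Gillis and Van Dooren~\cite{GVD} pointed out that the operator of a network has access only to a set $\Omega$ of entries, and wants to touch as few of them as possible. Taking $\|\Delta\|_1=\sum_{i,j}|\Delta_{i,j}|$ as a convex surrogate for the number $\nnz(\Delta)$ of non-zero entries, they solved large instances of
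\begin{equation}\label{eq:tsdp}
\begin{split}
\min_\Delta\ \|\Delta\|_1\quad\text{such that}\quad
&\hmu^\top(G+\Delta)=\hmu^\top,\quad \Delta\1=\0,\\
&G+\Delta\ge0,\quad\supp(\Delta)\subseteq\Omega .
\end{split}
\end{equation}
Their sparsity guarantee is that some minimizer has at most $\min(|\Omega|,\,|\supp(G)\cap\Omega|+2n)$ non-zero entries~\cite[Theorem~3.1]{GVD}. In the basic case $\Omega=\supp(G+I)$, this allows every admissible entry to be modified. They also leave open how to find a small support on which the target can be reached.

If the target has to be met exactly, a small norm does not imply a small support.

\begin{example}\label{ex:queue}
Consider a queue with $G_{i,i+1}=G_{i+1,i}=1/4$ for $1\le i<n$, the rest of each row being on the diagonal, and let $\hat\mu_i$ be proportional to $e^{i/n}$. Multiplying each $G_{i+1,i}$ by $e^{-1/n}$ and adjusting the diagonal reaches the target with $\|\Delta\|_1\le1/2$. A tridiagonal chain satisfies detailed balance, so every exact solution without new links has at least $n-1$ non-zero entries. Truncation does not give a good approximation either. If only $k$ rows of $\Delta$ are kept, all stationary probabilities lie within a factor $e^{k/n}$ of each other.
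\end{example}

We show that the picture is different when a tolerance is allowed, even in the entrywise relative sense
\[
\dist(\mub,\nub)=\max_i|\log(\mu_i/\nu_i)| .
\]
Let $g$ be the smallest positive entry of $G$ and let $0<\eps\le1$. If $\Delta$ creates no new link and $G+\Delta$ is irreducible, then there is a perturbation $\Delta'$ with $\supp(\Delta')\subseteq\supp(\Delta)$ such that
\begin{equation}\label{eq:main}
\nnz(\Delta')\le\frac{C\,\|\Delta\|_1}{g\,\eps}
\qquad\text{and}\qquad
\dist\big(\mub(G+\Delta'),\mub(G+\Delta)\big)\le\eps ,
\end{equation}
where $C$ is an absolute constant. In Example~\ref{ex:queue}, $O(1/\eps)$ entries suffice for every $n$. For a queue this can be seen by approximating the target with a staircase. The bound~\eqref{eq:main} gives the same rate on every directed network, however slowly the chain mixes and however small some stationary probabilities are.

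Entrywise perturbation theory for stationary distributions goes back to O'Cinneide~\cite{OC}. Thiede, Van Koten and Weare~\cite[Theorem~2]{TVW} showed that the sensitivity of $\log\mub$ to the entry $(i,j)$ is, within a factor two, the inverse of the probability of going from $i$ to $j$ without returning to $i$. Their bounds tell when entries can simply be discarded, namely when their sum weighted by these sensitivities is at most $\eps$. We use the same weights, but the weighted sum may be arbitrarily large.

Spectral sparsifiers of undirected~\cite{BSS} and Eulerian~\cite{CKP} graphs approximate a whole connected network, and hence keep at least $n-1$ edges. Closer in spirit is the subgraph sparsification of Kolla, Makarychev, Saberi and Teng~\cite{KMST}, which thins out a set of edges added to a fixed undirected graph. It preserves a quadratic form rather than a stationary vector. Peng~\cite{Peng} rounds policies to policies with few modified states, with guarantees on a discounted return. Gupta et al.~\cite{Gupta} prove that matching prescribed PageRank scores with a given number of edge additions is NP-complete, and propose heuristics. We know of no earlier bound of the form~\eqref{eq:main}.

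\paragraph{Contribution and outline of the paper}
Section~\ref{sec:pin} contains our main tool. We show that fixing the stationary vector at $q$ suitable nodes divides the sensitivity-weighted perturbation bound by a factor of order $q$ (Theorem~\ref{th:pin}). In section~\ref{sec:sparse}, we use it to sparsify any perturbation for which $G+\Delta$ is irreducible (Theorem~\ref{th:general}). We deduce~\eqref{eq:main}, prove that it is optimal, and obtain an approximation algorithm for the sparsest solution of the TSDP on existing links. In section~\ref{sec:random}, the rows that can be modified are random. We show that this costs a factor $O(\log^3n)$ when $\min(G,\hat G)$ is irreducible (Theorem~\ref{th:random}).

\paragraph{Notation}
Vectors are in boldface, $\e_i$ is the $i$th unit vector, and $\circ$ is the entrywise product. The minimum of two matrices is taken entrywise, $\Delta_{i,:}$ is the $i$th row of $\Delta$, and $y^+=\max(y,0)$. The letter $C$ stands for absolute constants whose values may differ from line to line. For a chain started at $x$, with law $\PP_x$, we write $T_J\ge0$ for the first time in the set $J$, with $T_u=T_{\{u\}}$ and $T_\emptyset=\infty$. The first positive time at $u$ is $T_u^+$.

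\section{Perturbation bounds with pinned nodes}\label{sec:pin}

Throughout this section, $\hat G$ is an irreducible stochastic matrix with stationary distribution $\hmu$. We first construct a small set of nodes that a chain reaches before it has seen much weight (section~\ref{sec:net}). We then bound the effect of one entry (section~\ref{sec:one}), and combine the two results (section~\ref{sec:all}).

\subsection{Choice of the pinned nodes}\label{sec:net}

For an irreducible chain, a weight vector $\mathbf m\ge0$ and a set $J$, let
\[
H_x(\mathbf m,J)=\sum_u m_u\,\PP_x(T_u<T_J).
\]
This is the expected weight of the \emph{distinct} nodes visited before $J$. A random $J$ makes it small for a typical $x$, an idea used for vertex sparsifiers by Durfee, Gao, Goranci and Peng~\cite{DGGP}. A union bound over $x$ would lose a factor $\log n$, which we avoid by a recursion.

\begin{lemma}\label{lem:net}
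For every irreducible chain, every $\mathbf m\ge0$ with sum $M$ and every integer $q\ge1$, there is a set $J$ with $1\le|J|\le q$ such that $H_x(\mathbf m,J)\le144M/q$ for all $x$.
\end{lemma}

\begin{proof}
We prove the following claim by induction on $|\supp(\mathbf m)|$: for every $t>0$ there is a possibly empty set $J$ with $|J|\le72M/t$ and $H_x(\mathbf m,J)\le2t$ for all $x$. The lemma follows with $t=72M/q$, after adding an arbitrary node if $J$ is empty. Both statements are trivial for $M=0$, so let $M>0$.

Set $\lambda=12/t$ and put each node $u$ in a set $J_1$ independently, with probability $1-e^{-\lambda m_u}$. Fix a trajectory and list its nodes $u_1,u_2,\dots$ in order of first visit. We have $T_{u_k}<T_{J_1}$ exactly when none of $u_1,\dots,u_k$ is in $J_1$. Averaged over $J_1$, the weight seen before $J_1$ is therefore
\[
\sum_k m_{u_k}e^{-\lambda(m_{u_1}+\dots+m_{u_k})}\le\int_0^\infty e^{-\lambda s}\,ds=\frac t{12}.
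\]
Thus $\EE\,H_x(\mathbf m,J_1)\le t/12$, and each $x$ belongs to $Z=\{x\mid H_x(\mathbf m,J_1)>t\}$ with probability at most $1/12$. Also $\EE|J_1|\le12M/t$. By Markov's inequality, with probability at least $1/3$ we have both
\[
|J_1|\le36M/t\qquad\text{and}\qquad\sum_{x\in Z}m_x\le M/4 .
\]
Fix such a $J_1$. The restriction $\mathbf m'$ of $\mathbf m$ to $Z$ has a smaller support than $\mathbf m$. The claim for $\mathbf m'$ and $t/2$ gives a set $J_2$ with $|J_2|\le36M/t$ and $H_x(\mathbf m',J_2)\le t$ for all $x$.

The weight $\mathbf m-\mathbf m'$ is collected only from the first visit outside $Z$ onwards. The strong Markov property at that time gives $H_x(\mathbf m-\mathbf m',J_1)\le t$ for all $x$. Since $H_x$ is additive in the weights and non-increasing in the set, $J=J_1\cup J_2$ proves the claim.
\end{proof}

All the values $H_x(\mathbf m,J_1)$ can be computed by solving linear systems. The proof is therefore a randomized procedure that finds $J$ in an expected polynomial number of arithmetic operations.

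\subsection{Effect of a single entry}\label{sec:one}

From now on, $\PP$ refers to $\hat G$ and $\PP^*$ to its time reversal, whose transition probabilities are $\hat\mu_y\hat G_{y,x}/\hat\mu_x$. For $i\ne j$, define the escape probability
\[
Q_{i,j}=\PP_i(T_j<T_i^+).
\]
It is positive and satisfies $Q_{i,j}\ge\hat G_{i,j}$. Moreover, $\hat\mu_iQ_{i,j}=\hat\mu_jQ_{j,i}$, which is the balance equation of the chain observed only on $\{i,j\}$.

Let $L=\diag(\hmu)(I-\hat G)$, so that $L\1=\0$ and $L^\top\1=\0$. The equation $(L^\top\mathbf v)_x=0$ says that $\mathbf v$ is harmonic at $x$ for the reversed chain. For a non-empty set $J$ and a vector $\mathbf b$, we denote by $V_J\mathbf b$ the unique vector $\mathbf v$ such that
\[
v_x=0\quad(x\in J),\qquad(L^\top\mathbf v)_x=b_x\quad(x\notin J).
\]

\begin{lemma}\label{lem:one}
Let $J\ne\emptyset$, $i\neq j$ and $\mathbf v=\hat\mu_iV_J(\e_j-\e_i)$. Then, for all $x$,
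\[
|v_x|\le\frac{\PP^*_x(T_{\{i,j\}}<T_J)}{Q_{i,j}} .
\]
\end{lemma}

\begin{proof}
Let $R_{x,a}$ be the expected number of visits to $a$ before time $T_J$ under $\PP_x$. It vanishes if $x$ or $a$ is in $J$, and outside $J$ the matrix $R$ is the inverse of the corresponding block of $I-\hat G$. Hence $\hat\mu_av_a=\hat\mu_i(R_{j,a}-R_{i,a})$.

Let $\{a,b\}=\{i,j\}$ with $a\notin J$. We have $R_{a,a}=1/\PP_a(T_J<T_a^+)$ and $R_{b,a}=\PP_b(T_a<T_J)R_{a,a}$. The strong Markov property at $T_b$ gives $\PP_a(T_J<T_a^+)\ge Q_{a,b}\,\PP_b(T_J<T_a)$. Therefore
\[
0\le R_{a,a}-R_{b,a}=\frac{\PP_b(T_J<T_a)}{\PP_a(T_J<T_a^+)}\le\frac1{Q_{a,b}} ,
\]
and $|v_a|\le\hat\mu_i/(\hat\mu_aQ_{a,b})=1/Q_{i,j}$. Finally, $\mathbf v$ vanishes on $J$ and is harmonic for the reversed chain outside $J\cup\{i,j\}$. Stopping that chain on $J\cup\{i,j\}$ gives the bound.
\end{proof}

\subsection{Effect of all entries}\label{sec:all}

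\begin{theorem}\label{th:pin}
Let $c_{i,j}\ge0$ for $i\neq j$, let $q\ge1$ be an integer, and set $\theta=\frac{288}{q}\sum_{i\ne j}c_{i,j}$. There is a set $J$ with $1\le|J|\le q$ such that the following holds for every matrix $E$ with $E\1=\0$ and $|E_{i,j}|\le c_{i,j}Q_{i,j}$ for all $i\ne j$.
\begin{enumerate}
\item[(a)] $\|V_J(E^\top\hmu)\|_\infty\le\theta$.
\item[(b)] If $\phib\in\RR^n$ satisfies $(\hmu\circ\phib)^\top(\hat G+E)=(\hmu\circ\phib)^\top$, then, for all $x$,
\[
\min_{u\in J}\phi_u-\theta\|\phib\|_\infty\;\le\;\phi_x\;\le\;\max_{u\in J}\phi_u+\theta\|\phib\|_\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:net} to the reversed chain, with the weights $m_u=\sum_{j\ne u}(c_{u,j}+c_{j,u})$. Since $E^\top\hmu=\sum_{i\ne j}E_{i,j}\hat\mu_i(\e_j-\e_i)$, Lemma~\ref{lem:one} gives
\[
|(V_J(E^\top\hmu))_x|\le\sum_{i\ne j}c_{i,j}\big(\PP^*_x(T_i<T_J)+\PP^*_x(T_j<T_J)\big)=H_x(\mathbf m,J)\le\theta .
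\]
This is (a). The hypothesis of (b) reads $L^\top\phib=(\diag(\phib)E)^\top\hmu$. By (a) and homogeneity, $\mathbf v=V_J(L^\top\phib)$ satisfies $\|\mathbf v\|_\infty\le\theta\|\phib\|_\infty$. The vector $\phib-\mathbf v$ equals $\phib$ on $J$ and is harmonic elsewhere, so (b) follows from the maximum principle.
\end{proof}

Part (b) is an exact inequality rather than a first-order estimate, and the same set $J$ serves for all admissible $E$. We can therefore let a linear program choose $E$.

\section{Sparse perturbations via linear optimization}\label{sec:sparse}

We first prove a bound for general perturbations (section~\ref{sec:general}). We then specialize it to existing links and show that it is optimal (section~\ref{sec:existing}). Finally, we compare the result with the sparsest solution (section~\ref{sec:approx}).

\subsection{General perturbations}\label{sec:general}

Let $G$ and $\hat G=G+\Delta$ be stochastic, with $\hat G$ irreducible, and let $0<\eps\le1$. To each $(i,j)\in\supp(\Delta)$ we attach the weight
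\begin{equation}\label{eq:weights}
w^0_{i,j}=\frac{[\,i\ne j\,]}{\eps\,Q_{i,j}}+\frac{[\,\Delta_{i,j}<0\,]}{G_{i,j}} ,
\end{equation}
where a bracket equals one if its condition holds, and the term is omitted otherwise. The first term is the sensitivity of~\cite{TVW} divided by the tolerance. The second reflects that an entry cannot be decreased by more than its value.

\begin{theorem}\label{th:general}
Let $G$ and $\hat G=G+\Delta$ be stochastic, let $\hat G$ be irreducible with stationary distribution $\hmu$, and let $0<\eps\le1$. Take any real weights $w_{i,j}\ge w^0_{i,j}$ and set
\[
K=\sum_{(i,j)\in\supp(\Delta)}\min\big(1,\,w_{i,j}|\Delta_{i,j}|\big).
\]
Then there is a matrix $\Delta'$ such that $G+\Delta'$ is stochastic and irreducible,
\[
\nnz(\Delta')\le CK\qquad\text{and}\qquad\dist(\mub(G+\Delta'),\hmu)\le\eps ,
\]
and every non-zero entry of $\Delta'$ has the sign of the corresponding entry of $\Delta$. In particular, $\supp(\Delta')\subseteq\supp(\Delta)$.
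\end{theorem}

The construction proceeds in rounds, each of which removes a quarter of the entries by moving to a vertex of a polytope. This use of vertices is familiar from discrepancy theory~\cite{BF} and from bin packing~\cite{KK}, and the passage to flow variables is the standard one for Markov decision processes. Imposing the whole stationary vector would leave about $n$ entries at a vertex. Theorem~\ref{th:pin} lets us impose it only at about $N/8$ nodes, where $N$ is the current number of entries. The error of a round is then of order $\eps K/N$, and these errors form a geometric series.

Call an entry of $\supp(\Delta)$ \emph{heavy} if $w_{i,j}|\Delta_{i,j}|>1/2$, and \emph{light} otherwise. Let $\mathcal L$ be the set of light entries, $s_{i,j}=\sign(\Delta_{i,j})$, and $K_0=\sum_{\mathcal L}w_{i,j}|\Delta_{i,j}|\le K$. We maintain a pair $(D,\phib)$, initially $(\Delta,\1)$, with the following properties.
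\begin{enumerate}
\item[(P1)] $D\1=\0$ and $(\hmu\circ\phib)^\top(G+D)=(\hmu\circ\phib)^\top$.
\item[(P2)] $D=\Delta$ outside $\mathcal L$. On $\mathcal L$, we have $s_{i,j}D_{i,j}\ge0$ and $w_{i,j}|D_{i,j}|\le1/2$.
\item[(P3)] $\sum_{\mathcal L}\phi_i\,w_{i,j}|D_{i,j}|\le K_0$.
\item[(P4)] $\|\phib-\1\|_\infty\le\eps/4$.
\end{enumerate}
By (P2) and~\eqref{eq:weights}, a light entry of $G+D$ is at least $G_{i,j}/2$. Hence $G+D$ is stochastic, and it is positive wherever $\min(G,\hat G)$ is positive.

Given $\delta>0$, a set $\mathcal F\subseteq\mathcal L$ of \emph{free} entries and a set $J$ of nodes, we consider a linear program in the variables $\psib\in\RR^n$ and $X_{i,j}$, $(i,j)\in\mathcal F$. The other entries of the matrix $X$ are defined by $X_{i,j}=\psi_iD_{i,j}$. The program is
\begin{align}
\min\quad&\sum_{(i,j)\in\mathcal L}w_{i,j}s_{i,j}X_{i,j}\nonumber\\
\text{such that}\quad&X\1=\0,\qquad\hmu^\top X=(\hmu\circ\psib)^\top(I-G),\label{eq:lp}\\
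&s_{i,j}X_{i,j}\ge0,\qquad w_{i,j}s_{i,j}X_{i,j}\le\delta\psi_i\quad\text{for }(i,j)\in\mathcal F,\nonumber\\
&\psib\ge0,\qquad\psi_u=\phi_u\quad\text{for }u\in J.\nonumber
\end{align}
Algorithm~\ref{alg} specifies the choice of $\delta$, $\mathcal F$ and $J$.

\begin{algorithm}[ht]
\caption{Sparsification of a perturbation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $G$, $\Delta$, $\eps$ and weights $w_{i,j}$ as in Theorem~\ref{th:general}.
\STATE $D=\Delta$, $\phib=\1$, $C_0=2\cdot10^6$.
\WHILE{$\nnz(D)>C_0K$}
\STATE $N=\nnz(D)$, $\delta=16K/N$, $q=\lceil N/8\rceil$.
\STATE $\mathcal F=\{(i,j)\in\mathcal L\mid D_{i,j}\ne0,\ w_{i,j}|D_{i,j}|\le\delta\}$.
\STATE Take $J$ from Theorem~\ref{th:pin}, applied to $\hat G$ and $q$ with
\[
c_{i,j}=\eps\big(w_{i,j}|\Delta_{i,j}|+w_{i,j}|D_{i,j}|+\delta\,[(i,j)\in\mathcal F]\big)
\]
on the off-diagonal light entries, and $c_{i,j}=0$ elsewhere.
\STATE Compute an optimal vertex $(\psib,X)$ of~\eqref{eq:lp}.
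\STATE $D\leftarrow\diag(\psib)^{-1}X$, $\phib\leftarrow\psib$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Every round of Algorithm~\ref{alg} is well defined, preserves (P1)--(P4), and multiplies $\nnz(D)$ by at most $3/4$.
\end{lemma}

\begin{proof}
Assume that the statement holds for all earlier rounds. Note that $\delta\le1/2$, and that $(\phib,\diag(\phib)D)$ is feasible for~\eqref{eq:lp}, with objective value at most $K_0$.

\emph{All feasible points are accurate.} By (P3) and (P4), $\sum_{\mathcal L}w_{i,j}|D_{i,j}|\le\frac43K$. Hence $\sum c_{i,j}\le\eps(K+\frac43K+\delta N)\le19\eps K$, and the constant of Theorem~\ref{th:pin} satisfies
\[
\theta\le\frac{44000\,\eps K}{N}\le\frac14 .
\]
Let $(\psib,X)$ be feasible. If $\psi_i=0$, then the off-diagonal entries in row $i$ of $X$ vanish, since their weights are positive, and so the whole row vanishes. We can therefore write $X=\diag(\psib)D'$, with $D'_{i,:}=D_{i,:}$ when $\psi_i=0$.

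The matrix $E=D'-\Delta$ has zero row sums and vanishes outside $\mathcal L$. On an off-diagonal light entry, $|E_{i,j}|\le c_{i,j}/(\eps w_{i,j})\le c_{i,j}Q_{i,j}$. Moreover, $\hmu\circ\psib$ is invariant for $G+D'=\hat G+E$. Theorem~\ref{th:pin}(b) first gives $\|\psib\|_\infty\le\frac54/(1-\theta)\le2$, and then
\[
\|\psib-\1\|_\infty\le\|\phib-\1\|_\infty+\frac{88000\,\eps K}{N}.
\]
The same inequality held in the earlier rounds, and $k$ rounds ago the number of entries was at least $(4/3)^kN$. Summing over all rounds so far,
\[
\|\psib-\1\|_\infty\le\frac{4\cdot88000\,\eps K}{N}\le\frac\eps4 .
\]
In particular, $\psib>0$ and the feasible set is bounded, so an optimal vertex exists. At such a vertex, $(D',\psib)$ satisfies (P1)--(P4).

\emph{A vertex is sparse.} There are $n+|\mathcal F|$ variables. The equation $X_{i,:}\1=0$ is void unless row $i$ contains a free entry. There are at most $N/2$ such rows, because a non-zero row of $D$ has at least two non-zero entries. The sum of the $n$ balance equations follows from $X\1=\0$. The equality constraints thus have rank at most $N/2+(n-1)+q$.

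The constraints $\psib\ge0$ are inactive, and at most one of the two inequalities attached to a free entry is active. A vertex has $n+|\mathcal F|$ linearly independent active constraints. Hence at most $N/2+q-1\le5N/8$ free entries have no active inequality.

Any other non-zero entry of $D'$ is either heavy, or light with $w_{i,j}|D'_{i,j}|\ge\delta$. Each heavy entry contributes more than $1/2\ge\delta$ to $K-K_0$, so there are at most $(K-K_0)/\delta$ of them. By (P3) and (P4), there are at most $\frac43K_0/\delta$ such light entries. Together these are at most $\frac43K/\delta=N/12$ entries. Therefore $\nnz(D')\le5N/8+N/12\le3N/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
By Lemma~\ref{lem:round}, Algorithm~\ref{alg} stops after $O(\log n)$ rounds with $\nnz(D)\le C_0K$. The probability vector $\nub$ proportional to $\hmu\circ\phib$ is invariant for $G+D$, and
\begin{equation}\label{eq:normalize}
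\dist(\nub,\hmu)\le\log\frac{1+\eps/4}{1-\eps/4}\le\frac{2\eps}3 .
\end{equation}
If $G+D$ is irreducible, which is always the case when $\min(G,\hat G)$ is, we take $\Delta'=D$. Otherwise, Lemma~\ref{lem:repair} in Appendix~\ref{app:repair} restores irreducibility with $O(K)$ further entries and an arbitrarily small additional error.
\end{proof}

All rounds use the escape probabilities of the same matrix $\hat G$. This matters when $\Delta$ creates links, since the intermediate chains may then be much less well connected than $\hat G$.

\subsection{Perturbations with $\Omega=\supp(G+I)$}\label{sec:existing}

\begin{theorem}\label{th:main}
Let $G$ be a stochastic matrix with smallest positive entry $g$. Let $G+\Delta$ be stochastic and irreducible with stationary distribution $\hmu$, and assume that $\supp(\Delta)\subseteq\supp(G+I)$. For every $0<\eps\le1$, there is a matrix $\Delta'$ with $\supp(\Delta')\subseteq\supp(\Delta)$ such that $G+\Delta'$ is stochastic and irreducible, and
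\[
\nnz(\Delta')\le\frac{C\|\Delta\|_1}{g\eps},\qquad
\|\Delta'\|_1\le(1+\eps)\|\Delta\|_1,\qquad
\dist(\mub(G+\Delta'),\hmu)\le\eps .
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} with $w_{i,j}=\max(w^0_{i,j},3/(g\eps))$. An entry with $|\Delta_{i,j}|>g\eps/6$ is heavy. Suppose that $0<|\Delta_{i,j}|\le g\eps/6$. If $i\ne j$, then $G_{i,j}\ge g$, and so $Q_{i,j}\ge\hat G_{i,j}\ge5g/6$. In all cases
\begin{equation}\label{eq:w0}
w^0_{i,j}\le\frac6{5g\eps}+\frac1g\le\frac3{g\eps},
\end{equation}
so the entry is light, with weight $3/(g\eps)$. It follows that $K\le6\|\Delta\|_1/(g\eps)$.

The matrix $\min(G,\hat G)$ has the same links as $\hat G$, so the output $D$ serves as $\Delta'$ in Theorem~\ref{th:general}. All light entries have the same weight. By (P3) and (P4), their total absolute value grows by a factor at most $1/(1-\eps/4)\le1+\eps$, while the heavy entries are unchanged.
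\end{proof}

The bound cannot be improved, even if $\Delta'$ is allowed to create links and to have arbitrary entries.

\begin{theorem}\label{th:lower}
Let $0<g\le1/4$ and $0<\eps\le1$, and let $n\ge4$ be even. There are $G$ and $\Delta$ satisfying the assumptions of Theorem~\ref{th:main} such that every irreducible stochastic matrix $G+\Delta'$ with $\dist(\mub(G+\Delta'),\hmu)\le\eps$ satisfies
\[
\nnz(\Delta')\ge n\ge\frac{\|\Delta\|_1}{6g\eps}.
\]
\end{theorem}

\begin{proof}
Take the ring with $G_{i,i\pm1}=g$ and $G_{i,i}=1-2g$, with indices modulo $n$. We use the diagonal scaling of~\cite[Theorem~2.2]{GVD}. Let $\Delta=\diag(\boldsymbol\alpha)(I-G)$, where $\alpha_i=1-e^{-3\eps}$ for even $i$ and $\alpha_i=0$ for odd $i$. Then $\hat\mu_i$ is proportional to $e^{3\eps}$ on even nodes and to $1$ on odd nodes, and $\|\Delta\|_1\le\frac n2\cdot3\eps\cdot4g=6g\eps n$.

Let $\mub'=\mub(G+\Delta')$. As $\dist(\mub',\hmu)\le\eps$, every even entry of $\mub'$ exceeds every odd entry. If column $j$ of $\Delta'$ were zero, the balance equation at $j$ would give $\mu'_j=(\mu'_{j-1}+\mu'_{j+1})/2$, which is impossible. All $n$ columns of $\Delta'$ are therefore non-zero.
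\end{proof}

\begin{remark}[Spectral gap]
In Theorem~\ref{th:main}, each off-diagonal entry of $G+\Delta'$ equals that of $\hat G$ times a factor in $[1-\eps/5,1+\eps/5]$. For a chain $P$ with positive invariant vector $\nub$, the spectral gap of the average of $P$ and its time reversal is the minimum, over non-constant $\mathbf f$, of
\[
\frac{\frac12\sum_{i,j}\nu_iP_{i,j}(f_i-f_j)^2}{\min_a\sum_i\nu_i(f_i-a)^2}.
\]
By (P4), this gap changes by a factor at most $e^\eps$ when $\hat G$ is replaced by $G+\Delta'$.
\end{remark}

\subsection{How far from the sparsest solution?}\label{sec:approx}

For $0\le\eta\le1$, let $k_\eta$ be the minimum of $\nnz(\Delta)$ over all $\Delta$ supported in $\Omega$ such that $G+\Delta$ is stochastic and irreducible and $\dist(\mub(G+\Delta),\hmu)\le\eta$. For $\eta=0$, this is the quantity for which~\eqref{eq:tsdp} is a surrogate.

\begin{corollary}\label{cor:approx}
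Let $G$ be irreducible and stochastic with smallest positive entry $g$, let $\Omega\subseteq\supp(G+I)$, $0\le\eta\le1$ and $0<\eps\le1$, and assume that $k_\eta$ is finite. By solving $O(\log n)$ linear programs, with an expected polynomial number of further arithmetic operations, one can find $\Delta'$ supported in $\Omega$ such that $G+\Delta'$ is stochastic and irreducible,
\[
\nnz(\Delta')\le\frac{C}{g\eps}\,k_\eta\qquad\text{and}\qquad\dist(\mub(G+\Delta'),\hmu)\le\eta+\eps .
\]
\end{corollary}

\begin{proof}
If $\dist(\mub(G),\hmu)\le\eta$, return $\Delta'=0$. Otherwise $k_\eta\ge1$. Minimize $\sum_{i,j}|X_{i,j}|/\hat\mu_i$ over the polytope of pairs $(\nub,X)$ with $\supp(X)\subseteq\Omega$ and
\begin{gather*}
e^{-\eta}\hmu\le\nub\le e^\eta\hmu,\qquad\nub^\top\1=1,\\
X\1=\0,\qquad\1^\top X=\nub^\top(I-G),\qquad\diag(\nub)G+X\ge0 .
\end{gather*}
A sparsest solution $\Delta^*$ gives the feasible point $\nub=\mub(G+\Delta^*)$, $X=\diag(\nub)\Delta^*$. The entries of $\Delta^*$ lie in $[-1,1]$, so the optimal value is at most $ek_\eta$.

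At a relative interior point of the polytope, which can be found by one more linear program, the support of $\diag(\nub)G+X$ contains that of $G+\Delta^*$. Move a minimizer slightly towards such a point, increasing the objective by at most one. Then $\Delta=\diag(\nub)^{-1}X$ makes $G+\Delta$ irreducible with stationary distribution $\nub$, and $\|\Delta\|_1\le e(ek_\eta+1)\le11k_\eta$. It remains to apply Theorem~\ref{th:main} to $\Delta$.
\end{proof}

For a simple random walk on a directed graph of bounded out-degree, such as a road network, and for a fixed $\eps$, the approximation factor is a constant.

\section{TSDP with a random support}\label{sec:random}

Algorithm~\ref{alg} selects the support carefully. In applications, the nodes that can be controlled may be given in advance. We now show that a random set of nodes is almost as good as a selected one.

\begin{theorem}\label{th:random}
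Let $G$ and $\hat G=G+\Delta$ be stochastic, with $\min(G,\hat G)$ irreducible. Let $\hmu=\mub(\hat G)$, $0<\eps\le1$ and $K_i=\sum_jw^0_{i,j}|\Delta_{i,j}|$. Let $\mathcal I$ contain each node $i$ independently, with probability
\[
p_i\ge\min\big(1,\,CK_i\log^3n\big).
\]
Then, with probability at least $1-1/n$, there is a vector $\mathbf t\ge0$ supported in $\mathcal I$ such that $G'=G+\diag(\mathbf t)\Delta$ is stochastic and irreducible, and $\dist(\mub(G'),\hmu)\le\eps$.
\end{theorem}

For instance, suppose that $\Delta$ creates no new link and that each of its rows has $\ell_1$ norm at most $\rho$. By~\eqref{eq:w0}, the uniform rate $p=\min(1,C\rho\log^3n/(g\eps))$ suffices. In that case $\mathcal I$ can be drawn without knowing $\Delta$ or the target. The guarantee holds for each fixed $\Delta$; we do not claim that one draw serves all targets at once.

We prove the theorem by duality. The dual variables range over a set whose covering numbers are small, as a consequence of Theorem~\ref{th:pin}.

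\subsection{The response matrix}

Write $\Lambda=C\log^3n$, with the constant of the theorem, and let $U=\{i\mid0<\Lambda K_i<1\}$. A non-zero row of $\Delta$ with index outside $U$ is always selected, and we give it $t_i=1$. We may assume that $U\ne\emptyset$. Since enlarging $\mathcal I$ can only help, we may also assume that $p_i=\Lambda K_i$ on $U$. For $i\in U$, set
\[
\mathbf b_i=\frac{\hat\mu_i}{\eps K_i}\,\Delta_{i,:}^\top .
\]
Let $A^J$ be the matrix with columns $V_J\mathbf b_i$, $i\in U$, and let $A=A^{\{1\}}$. We have $\sum_{j\ne i}|\Delta_{i,j}|/Q_{i,j}\le\eps K_i$, so by Lemma~\ref{lem:one} all entries of $A^J$ lie in $[-1,1]$. Moreover,
\begin{equation}\label{eq:LA}
L^\top A_{:,i}=\mathbf b_i ,
\end{equation}
because the two sides agree outside node $1$ and both sum to zero.

The factorization norm $\gamma_2(A)$ is the least $\Gamma$ for which $A_{x,i}=\mathbf a_x^\top\mathbf z_i$ for some vectors with $\|\mathbf a_x\|_2\le1$ and $\|\mathbf z_i\|_2\le\Gamma$. It equals the maximum, over probability vectors $\boldsymbol\alpha$ and $\boldsymbol\beta$, of the sum of the singular values of $\diag(\boldsymbol\alpha)^{1/2}A\diag(\boldsymbol\beta)^{1/2}$; see~\cite{LSS}.

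\begin{lemma}\label{lem:gamma}
$\gamma_2(A)\le C\log n$.
\end{lemma}

\begin{proof}
Fix $\boldsymbol\alpha$ and $\boldsymbol\beta$, and let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the scaled matrix. Given $q\ge1$, apply Theorem~\ref{th:pin} with $c_{i,j}=\beta_i|\Delta_{i,j}|/(\eps K_iQ_{i,j})$ for $i\in U$ and $c_{i,j}=0$ otherwise, so that $\sum c_{i,j}\le1$. Part (a) applies to the matrices with rows $\pm\beta_i\Delta_{i,:}/(\eps K_i)$, for all choices of signs. Hence, for all $x$,
\[
\sum_i\beta_i(A^J_{x,i})^2\le\sum_i\beta_i|A^J_{x,i}|\le\frac{288}q .
\]
By~\eqref{eq:LA}, the columns of $A-A^J$ are harmonic outside $J$. They are thus determined by their values on $J$, and $A-A^J$ has rank at most $q$. The Eckart--Young theorem gives
\[
q\,\sigma_{2q}^2\le\sum_{k>q}\sigma_k^2\le\sum_{x,i}\alpha_x\beta_i(A^J_{x,i})^2\le\frac{288}q .
\]
So $\sigma_{2q+1}\le\sigma_{2q}\le17/q$. Also $\sigma_1\le1$, since the entries of $A$ lie in $[-1,1]$. Summing over $q\le n$ proves the lemma.
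\end{proof}

Lemma~\ref{lem:gamma} yields the following sampling inequality, which holds for all test vectors simultaneously.

\begin{lemma}\label{lem:sample}
There is an absolute constant $C_1$, independent of the $p_i$, such that with probability at least $1-1/n$, every $\mathbf u\in\RR^n$ and $\mathbf y=A^\top\mathbf u$ satisfy
\[
\sum_{i\in U}p_iy_i^+\le16\sum_{i\in\mathcal I\cap U}y_i^++C_1\|\mathbf u\|_1\log^3n .
\]
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:sample}.
\end{proof}

\subsection{Feasibility by duality}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Choose the constant of the theorem so that $\Lambda\ge\max(80,\,5C_1\log^3n)$, and assume that the event of Lemma~\ref{lem:sample} occurs. For $\|\phib-\1\|_\infty\le\eps/4$ and $0\le\xi_i\le\eps/4$, $i\in\mathcal I\cap U$, define
\[
\mathbf r(\phib,\boldsymbol\xi)=-L^\top\phib-\eps\sum_{i\in U}\phi_iK_i\mathbf b_i+\sum_{i\in\mathcal I\cap U}\xi_i\mathbf b_i .
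\]
These vectors form a compact convex set, and we claim that it contains $\0$. If not, there is a vector $\mathbf h$ such that $\mathbf h^\top\mathbf r<0$ on the whole set. Put $\mathbf u=L\mathbf h$ and $y_i=\mathbf h^\top\mathbf b_i$. Then $\1^\top\mathbf u=0$, and $\mathbf y=A^\top\mathbf u$ by~\eqref{eq:LA}. Choose $\phi_x=1-\frac\eps4\sign(u_x)$, and let $\xi_i=\eps/4$ if $y_i>0$ and $\xi_i=0$ otherwise. Using $0<\phi_i\le5/4$ and $K_i=p_i/\Lambda$, we get
\[
\mathbf h^\top\mathbf r\ge\frac\eps4\Big(\|\mathbf u\|_1+\sum_{i\in\mathcal I\cap U}y_i^+-\frac5\Lambda\sum_{i\in U}p_iy_i^+\Big)\ge0
\]
by Lemma~\ref{lem:sample}, a contradiction.

Take $(\phib,\boldsymbol\xi)$ with $\mathbf r=\0$. Set $t_i=\xi_i/(\eps\phi_iK_i)$ on $\mathcal I\cap U$, and $t_i=0$ on $U\setminus\mathcal I$ and on the zero rows of $\Delta$. The equation $\mathbf r=\0$ becomes
\[
L^\top\phib=\sum_{i\in U}\hat\mu_i\phi_i(t_i-1)\Delta_{i,:}^\top ,
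\]
which says that $\hmu\circ\phib$ is invariant for $G'$. For $i\in U$ we have $t_i\le1/(3K_i)$, so $t_i|\Delta_{i,j}|\le G_{i,j}/3$ whenever $\Delta_{i,j}<0$. The other rows of $G'$ are those of $\hat G$. Thus $G'$ is stochastic and positive wherever $\min(G,\hat G)$ is, and hence irreducible. The bound on the distance follows as in~\eqref{eq:normalize}.
\end{proof}

\begin{remark}
At least one logarithm is needed. Take the queue of Example~\ref{ex:queue} with $\hat\mu_i$ proportional to $e^{\eps i/\sqrt n}$ and the corresponding $\Delta$, so that $K_i=O(n^{-1/2})$. If $\mathcal I$ misses $\lceil3\sqrt n\rceil$ consecutive nodes, then $\mub(G')$ is constant on them and the error exceeds $\eps$. For $p_i=cn^{-1/2}\log n$ with a small constant $c$, each of about $\sqrt n/3$ disjoint blocks is missed independently with probability at least $n^{-1/4}$. One of them is therefore missed with probability tending to one.
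\end{remark}

\section{Concluding remarks}

For perturbations of existing links, we have shown that an $\ell_1$ budget $\|\Delta\|_1$ can be spent on $O(\|\Delta\|_1/(g\eps))$ entries with an entrywise relative error $\eps$, and that no better bound holds in general. This justifies the objective of~\eqref{eq:tsdp} as a surrogate for sparsity, provided that its minimization is followed by a sparsification step. It also answers an approximate form of the question of~\cite{GVD} on small feasible supports. The conjecture made there on the size of such supports concerns exact targets, and we have not addressed it.

Our results are theoretical. We have not optimized the constants or implemented Algorithm~\ref{alg}, and a nearly linear time version would be needed for very large networks. For random supports, the right power of $\log n$ in Theorem~\ref{th:random} lies between one and three, and we do not know its value.

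\appendix

\section{Restoring irreducibility}\label{app:repair}

\begin{lemma}\label{lem:repair}
Let $(D,\phib)$ satisfy (P1)--(P4), and let $\nub$ be the probability vector proportional to $\hmu\circ\phib$. For all small $\tau>0$ there is a matrix $D^\tau$ with $\nnz(D^\tau)\le\nnz(D)+CK$, whose non-zero entries have the signs of those of $\Delta$, such that $G+D^\tau$ is stochastic and irreducible and $\mub(G+D^\tau)\to\nub$ as $\tau\to0$.
\end{lemma}

\begin{proof}
Since $G+D$ has a positive invariant vector, its nodes split into $r$ closed irreducible classes. We may assume that $r\ge2$.

We first bound $r$. Apply Theorem~\ref{th:pin} with $c_{i,j}=\eps w_{i,j}(|\Delta_{i,j}|+|D_{i,j}|)$ on the off-diagonal light entries and $c_{i,j}=0$ elsewhere. These numbers sum to at most $3K$, so $\theta<1$ for $q=\lfloor864K\rfloor+1$. Suppose that a class avoids $J$, and let $\phib'$ equal $\phib$ on that class and zero elsewhere. Part (b) with $E=D-\Delta$ gives $\|\phib'\|_\infty\le\theta\|\phib'\|_\infty$, which is impossible. Hence $r-1\le864K$.

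As $\hat G$ is irreducible, we can choose a set $\mathcal B$ of at most $2(r-1)$ of its links, each joining two different classes, that makes the graph of classes strongly connected. It suffices to take an in-tree and an out-tree. Choose $f_{i,j}>0$, $(i,j)\in\mathcal B$, forming a circulation on that graph. For $(i,j)\in\mathcal B$ we have $(G+D)_{i,j}=0<\hat G_{i,j}$, so $G_{i,j}=0$ and $\Delta_{i,j}>0$.

For each $(i,j)\in\mathcal B$, add $\tau f_{i,j}/\nu_i$ to the entry $(i,j)$ of $D$, and subtract the same amount from an entry $(i,k)$. If row $i$ of $D$ is non-zero, take $k$ with $D_{i,k}>0$, and otherwise take $k$ with $\Delta_{i,k}<0$. In both cases $(G+D)_{i,k}>0$, so $k$ lies in the class of $i$. For small $\tau$, the resulting matrix $D^\tau$ has the required signs and number of entries, and $G+D^\tau$ is stochastic and irreducible.

A limit point of $\mub(G+D^\tau)$ as $\tau\to0$ is invariant for $G+D$. It therefore has the form $\mathbf a\circ\nub$, with $\mathbf a$ constant on each class. Equate the stationary flows out of and into a class $S$, divide by $\tau$, and pass to the limit:
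\[
\sum_{(i,j)\in\mathcal B,\ i\in S}a_if_{i,j}=\sum_{(i,j)\in\mathcal B,\ j\in S}a_if_{i,j}.
\]
Since $f$ is a circulation, the value of $\mathbf a$ on each class is a weighted average of its values on the preceding classes. By strong connectivity $\mathbf a$ is constant, so the limit point is $\nub$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

We use two standard covering estimates.
\begin{itemize}
\item Maurey's lemma~\cite{Pisier}: a point in the convex hull of a set of vectors of Euclidean norm at most one lies within Euclidean distance $k^{-1/2}$ of an average of $k$ of them, repetitions being allowed.
\item The dual Sudakov inequality~\cite{PT}: for a seminorm $\|\cdot\|$ on $\RR^d$ and a standard Gaussian vector $\boldsymbol\zeta$, the Euclidean unit ball can be covered by at most $\exp(C(\EE\|\boldsymbol\zeta\|)^2/r^2)$ balls of radius $r$ for that seminorm.
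\end{itemize}
By homogeneity, it suffices to treat $\mathbf y$ in $\mathcal Y=\{A^\top\mathbf u\mid\|\mathbf u\|_1\le1\}\subseteq[-1,1]^U$.

\emph{Covering.} Take the factorization given by Lemma~\ref{lem:gamma}, with $\Gamma=C\log n\ge1$. A vector of $\mathcal Y$ has entries $y_i=\mathbf a^\top\mathbf z_i$, where $\mathbf a$ lies in the convex hull of the vectors $\pm\mathbf a_x$. By Maurey's lemma, this hull is covered by $(2n)^k$ Euclidean balls of radius $k^{-1/2}$. The seminorm $\|\mathbf a\|=\max_i|\mathbf a^\top\mathbf z_i|$ satisfies $\EE\|\boldsymbol\zeta\|\le\Gamma\sqrt{2\log(2n)}$. Let $0<\eta\le1$ and $k=\lceil\Gamma/\eta\rceil$, and apply the dual Sudakov inequality to each ball. We obtain a set $\mathcal N_\eta$ that approximates every vector of $\mathcal Y$ within $\eta/4$ in the $\ell_\infty$ norm, with
\[
\log|\mathcal N_\eta|\le k\log(2n)+\frac{C\,\Gamma^2\log n}{k\eta^2}\le\frac{C\log^2n}\eta .
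\]

\emph{Union bound.} For $\mathcal T\subseteq U$, write $p(\mathcal T)=\sum_{i\in\mathcal T}p_i$. Since $\EE\,e^{-|\mathcal I\cap\mathcal T|}\le e^{-p(\mathcal T)/2}$, the inequality
\begin{equation}\label{eq:chernoff}
p(\mathcal T)\le2|\mathcal I\cap\mathcal T|+2\tau
\end{equation}
fails with probability at most $e^{-\tau}$. Let $\eta$ range over $1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$, which gives at most $n$ values, and set $\tau_\eta=\log|\mathcal N_\eta|+2\log n$. With probability at least $1-1/n$, \eqref{eq:chernoff} holds with $\tau=\tau_\eta$ for all these $\eta$ and all sets $\mathcal T=\{i\mid y'_i\ge3\eta/4\}$ with $\mathbf y'\in\mathcal N_\eta$.

If $\|\mathbf y-\mathbf y'\|_\infty\le\eta/4$, this set contains $\{i\mid y_i\ge\eta\}$ and is contained in $\{i\mid y_i\ge\eta/2\}$. Hence, for all $\mathbf y\in\mathcal Y$ and all these $\eta$,
\[
p(\{i\mid y_i\ge\eta\})\le2\,|\{i\in\mathcal I\cap U\mid y_i\ge\eta/2\}|+2\tau_\eta .
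\]

\emph{Summation.} Every $y\in[-1,1]$ satisfies
\[
y^+\le\frac1n+2\sum_{\eta\le y}\eta\qquad\text{and}\qquad\sum_{\eta\le2y}\eta\le4y^+ .
\]
Therefore
\[
\sum_{i\in U}p_iy_i^+\le1+16\sum_{i\in\mathcal I\cap U}y_i^++4\sum_\eta\eta\,\tau_\eta .
\]
The last sum has $O(\log n)$ terms, each of which is $O(\log^2n)$. This proves the lemma. \qed

\end{document}
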